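# Mixtures of Experts Filter Feature Noise: A Proof by One Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Nittala and Burkholz showed that, on modular data with noisy features, perfectly routed linear experts generalize at least as well as a dense linear model with equally many parameters. Their main theorem computes both risks exactly. We give a simpler, self-contained proof: each risk is the noise variance times an inner product of the fitted and true weights. The one-line cancellation that shows this also proves that both estimators are optimal and expresses the difference of their risks as a mean square. No matrix inverses have to be simplified or compared.

## 1 Introduction

A Mixture of Experts (MoE) processes each input with only some of its parameters (Jacobs et al., 1991; Shazeer et al., 2017). This saves computation, but it does not explain why an MoE should predict better than a dense model of the same total size.

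Sun et al. (2026) offer an explanation based on feature noise. In their model the signal occupies one block of coordinates at a time, while noise affects every block. Their main result, Theorem 4.2, gives the generalization errors of the best dense and the best routed linear predictor, and implies that routing never hurts.

Their proof expands the risk into four terms and substitutes the dense estimator, leaving the matrix simplification to the reader. The sparse case requires a second such calculation, which is omitted. A separate argument in the positive semidefinite order then compares the two answers.

In this paper, we compute the expected *product of two residuals* instead of the square of one. If one residual belongs to the fitted weights $b$, the weights of the other cancel. What remains is $\sigma^2 b^\top\beta^\star$, where $\sigma^2$ is the noise variance and $\beta^\star$ is the true weight vector. This is already the formula in the theorem.

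**Contributions.**

- We obtain both risk formulas, their comparison, and the optimality of the estimators from this one cancellation. Only second moments are used, and the covariances may be singular.
- We identify the risk gap as the mean squared disagreement between the two predictors.
- We recover the formulas for a changed test noise level and correct a sufficient condition that accompanies them.

## 2 Related Work

**Theory of MoEs.** Chen et al. (2022) explain how experts exploit cluster structure, and Chowdhury et al. (2023) study the sample efficiency of patch-level routing. He et al. (2026) and Ghosh et al. (2026) establish oracle inequalities for MoEs. The model, estimators and risk formulas considered here are due to Sun et al. (2026). We know of no later proof of their theorem.

**Regression with noisy features.** Feature noise acts as a ridge penalty (Bishop, 1995). Khani and Liang (2020, Section 3.1) review the population least squares estimator under such noise and write its risk as a sum of two quadratic forms. The two risk formulas could also be deduced from the optimal value of ridge regression (Zhdanov and Kalnishkan, 2011, Theorem 1), or from the variational formula for the parallel sum of matrices (Anderson and Duffin, 1969). Either citation would contain the calculation in question, so we use neither.

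**Orthogonality and conditioning.** The ideas behind our proof are classical. Lemma A.1 is the orthogonality principle of linear estimation, specialized to additive white noise. It includes the familiar fact that the error covariance equals the gain times the noise covariance (see Kailath et al., 2000), whose nonlinear Gaussian analogue is due to Hatsell and Nolte (1971). In the electrical language of Anderson and Duffin, it says that the power in two parallel branches is their common voltage times the total current. Comparing errors by revealing a mixture label is also standard; see Guo et al. (2011, Proposition 10 of the arXiv version). Our contribution is to arrange these ideas so that one identity proves the whole MoE result.

## 3 Problem Setting

**Notations.** Vectors $v\in\mathbb R^d$ are split into blocks $v_i\in\mathbb R^{d_i}$ for $i=1,\dots,k$. We write $\operatorname{diag}(\cdot)$ for a block-diagonal matrix and $\|\cdot\|$ for the Euclidean norm.

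**Problem formulation.** We describe one row of the block-diagonal design of Sun et al. A label $z$ equals $i$ with probability $p_i>0$. The clean input $x\in\mathbb R^d$ vanishes outside block $z$, and
$$
\Sigma_i=\mathbb E[x_ix_i^\top\mid z=i].
$$
For centered features, $\Sigma_i$ is the covariance of block $i$. The target and the observed input are
$$
y=x^\top\beta^\star,\qquad \bar x=x+e. \tag{1}
$$
The noise $e$ is independent of $(z,x)$, with mean zero and covariance $\sigma^2I$, where $\sigma>0$. Gaussian features and noise are a special case.

The two predictors each have $d$ parameters.

1. **Dense estimator.** It predicts $\bar x^\top\beta^{D}$, where the blocks of $\beta^D$ are
$$
\beta^{D}_i=p_i(p_i\Sigma_i+\sigma^2I)^{-1}\Sigma_i\beta_i^\star. \tag{2}
$$
2. **Sparse estimators.** A perfect router supplies $z$, and the prediction is $\bar x^\top\beta^{S,z}$. The expert $\beta^{S,i}\in\mathbb R^d$ vanishes outside block $i$, and
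$$
\beta^{S,i}_i=(\Sigma_i+\sigma^2I)^{-1}\Sigma_i\beta_i^\star. \tag{3}
$$

These are the Bayes optimal estimators of Sun et al., where optimality is among linear predictors. Their generalization errors are
$$
\mathcal R_{\mathrm{Dense}}=\mathbb E(\bar x^\top\beta^D-y)^2,\qquad
\mathcal R_{\mathrm{Sparse}}=\mathbb E(\bar x^\top\beta^{S,z}-y)^2 .
$$
Assuming $\sigma>0$ loses nothing: if $\sigma=0$ and (2)–(3) are defined, both predictions equal $y$.

## 4 One Cancellation Explains the MoE Advantage

We state the results here. Complete proofs follow in Appendix A.

### 4.1 Generalization

The closed forms below, and the inequality between them, are Theorem 4.2 of Sun et al. and its stated consequence.

**Theorem 4.1.** *In model (1), $\beta^D$ minimizes the mean squared error over all weight vectors, and $\beta^{S,i}$ does so conditionally on $z=i$. The resulting errors are*
$$
\mathcal R_{\mathrm{Dense}}
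=\sigma^2(\beta^D)^\top\beta^\star
=\sum_{i=1}^k p_i\sigma^2\beta_i^{\star\top}\Sigma_i(p_i\Sigma_i+\sigma^2I)^{-1}\beta_i^\star, \tag{4}
$$
$$
\mathcal R_{\mathrm{Sparse}}
=\sum_{i=1}^k p_i\sigma^2(\beta^{S,i})^\top\beta^\star
=\sum_{i=1}^k p_i\sigma^2\beta_i^{\star\top}\Sigma_i(\Sigma_i+\sigma^2I)^{-1}\beta_i^\star. \tag{5}
$$
*Moreover,*
$$
\mathcal R_{\mathrm{Dense}}-\mathcal R_{\mathrm{Sparse}}
=\mathbb E\big(\bar x^\top\beta^D-\bar x^\top\beta^{S,z}\big)^2\ \ge\ 0. \tag{6}
$$

**What the proof saves.** Put $A=p_i\Sigma_i$ and $G=(A+\sigma^2I)^{-1}$. Written out, the original substitution requires checking
$$
A+AGAGA+\sigma^2AG^2A-2AGA=\sigma^2AG,
$$
and likewise with $A=\Sigma_i$. The textbook formula for the least squares error shortens the left side to $A-AGA$, but still leaves a matrix identity to verify. Diagonalizing $\Sigma_i$ trades that identity for the spectral theorem and a scalar calculation. In our proof, the closed forms are read off by transposing (2) and (3).

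The original comparison needs two more facts. Inversion reverses the positive definite order, and the resulting inequality survives multiplication by $\Sigma_i$ because the matrices commute. We need neither, since (6) comes from the same line as (5).

**Remark 4.2.** If $k\ge2$, the inequality in (6) is strict unless $y=0$ almost surely. Indeed, the noise alone contributes $\sigma^2\sum_ip_i\|\beta^D-\beta^{S,i}\|^2$ to the gap, so equality forces all $\beta^{S,i}$ to coincide. Their supports are disjoint, so they all vanish. Then $\Sigma_i\beta_i^\star=0$ for every $i$, and $\mathbb Ey^2=0$.

### 4.2 Robustness to Input Noise

The next statement is Theorem 4.3 of Sun et al.

**Theorem 4.3.** *Keep the estimators (2)–(3) and the perfect router, but let the test noise have covariance $\sigma_o^2I$. The errors become*
$$
\mathcal R_{\mathrm{Dense}}(\sigma_o^2)=\mathcal R_{\mathrm{Dense}}
+(\sigma_o^2-\sigma^2)\sum_{i=1}^k p_i^2\,\beta_i^{\star\top}\Sigma_i(p_i\Sigma_i+\sigma^2I)^{-2}\Sigma_i\beta_i^\star,
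$$
$$
\mathcal R_{\mathrm{Sparse}}(\sigma_o^2)=\mathcal R_{\mathrm{Sparse}}
+(\sigma_o^2-\sigma^2)\sum_{i=1}^k p_i\,\beta_i^{\star\top}\Sigma_i(\Sigma_i+\sigma^2I)^{-2}\Sigma_i\beta_i^\star.
$$

**Remark 4.4.** In discussing this theorem, Sun et al. assert that the sparse estimator remains preferable for $\sigma_o^2>\sigma^2$ if $\lambda_{\min}(\Sigma_i)>4\sigma^2$ for all $i$. This can fail when the $p_i$ are small. A valid sufficient condition is $\lambda_{\min}(\Sigma_i)\ge\sigma^2/\sqrt{p_i}$ for all $i$, which follows from theirs when every $p_i\ge1/16$. Appendix A.4 verifies both points. The risk formulas are unaffected.

## 5 Conclusions

The dense and sparse risks are the same inner product, computed before and after conditioning on the active block. Working with the product of two residuals gives this inner product directly, along with optimality and the exact advantage of routing. Like the original theorem, the result concerns linear predictors with known distributions and a perfect router. We have not addressed the separate statements of Sun et al. on router learning, mis-routing and gradient descent.

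## A Proofs and further analysis

### A.1 The cancellation

The residual of a weight vector $v\in\mathbb R^d$ is
$$
r_v=y-\bar x^\top v=x^\top(\beta^\star-v)-e^\top v .
$$

**Lemma A.1.** *Let $\mathbb E[xx^\top]=C$, $\mathbb E[xe^\top]=0$ and $\mathbb E[ee^\top]=\sigma^2I$, and put $b=(C+\sigma^2I)^{-1}C\beta^\star$. Then, for every $v$,*
$$
\mathbb E\,r_b^2=\sigma^2b^\top\beta^\star
\qquad\text{and}\qquad
\mathbb E\,r_v^2-\mathbb E\,r_b^2=\mathbb E(r_v-r_b)^2 .
$$
*In particular, $b$ minimizes the mean squared error.*

*Proof.* By definition, $C(\beta^\star-b)=\sigma^2b$. Hence
$$
\mathbb E[r_vr_b]
=(\beta^\star-v)^\top C(\beta^\star-b)+\sigma^2v^\top b
=\sigma^2(\beta^\star-v)^\top b+\sigma^2v^\top b
=\sigma^2b^\top\beta^\star .
$$
Taking $v=b$ gives the first claim. Thus $\mathbb E[r_vr_b]=\mathbb E\,r_b^2$ for every $v$, and expanding $(r_v-r_b)^2$ gives the second. ∎

### A.2 Proof of Theorem 4.1

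At most one block of $x$ is nonzero, so $C=\operatorname{diag}(p_1\Sigma_1,\dots,p_k\Sigma_k)$. By (2), the vector $b$ of the lemma is $\beta^D$. This proves its optimality and (4).

Now condition on $z=i$. The noise keeps its law and stays independent of $x$, while $C=\operatorname{diag}(0,\dots,\Sigma_i,\dots,0)$. By (3), $b$ is now $\beta^{S,i}$, which is therefore conditionally optimal. Take $v=\beta^D$ and average the two conclusions of the lemma with weights $p_i$. The first gives (5), and the second gives (6). ∎

### A.3 Proof of Theorem 4.3

Under the test noise, any fixed $v$ satisfies
$$
\mathbb E\,r_v^2=\mathbb E\big(x^\top(\beta^\star-v)\big)^2+\sigma_o^2\|v\|^2,
$$
and the same holds conditionally on $z=i$. So the dense risk changes by $(\sigma_o^2-\sigma^2)\|\beta^D\|^2$, and the sparse risk by $(\sigma_o^2-\sigma^2)\sum_ip_i\|\beta^{S,i}\|^2$. By (2) and (3), these are the stated terms. ∎

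### A.4 Verification of Remark 4.4

**Counterexample.** Take $k=100$ one-dimensional blocks with $p_i=1/100$, $\Sigma_i=5$ and $\beta_i^\star=1$. Let $\sigma^2=1$ and $\sigma_o^2=10$. Every dense weight is $1/21$, and every expert weight is $5/6$. Although $\Sigma_i>4\sigma^2$,
$$
\mathcal R_{\mathrm{Dense}}(10)=\frac{100}{21}+9\cdot\frac{100}{441}=\frac{1000}{147}<7,
\qquad
\mathcal R_{\mathrm{Sparse}}(10)=\frac56+9\cdot\frac{25}{36}=\frac{85}{12}>7 .
$$

**Corrected condition.** Let $\sigma_o^2\ge\sigma^2$. By (6) and Appendix A.3, it suffices to show $\sqrt{p_i}\,\|\beta^{S,i}\|\le\|\beta^D_i\|$ for each $i$. Every eigenvalue $\lambda$ of $\Sigma_i$ is at least $\sigma^2/\sqrt{p_i}$ by assumption, so
$$
\sqrt{p_i}\,(\lambda+\sigma^2)-(p_i\lambda+\sigma^2)=(1-\sqrt{p_i})(\sqrt{p_i}\,\lambda-\sigma^2)\ge0 .
$$
Therefore
$$
\frac{\sqrt{p_i}\,\lambda}{\lambda+\sigma^2}\le\frac{p_i\lambda}{p_i\lambda+\sigma^2}.
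$$
Comparing (2) and (3) coordinatewise in an orthonormal eigenbasis of $\Sigma_i$ gives the required inequality. ∎
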